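# Compiling Bounded-Treewidth Circuits by Rerouting Their Wires

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knowledge compilation rewrites Boolean functions into forms on which counting and related tasks are easy. Amarilli, Capelli, Monet and Senellart proved that a circuit given with a tree decomposition of width $k$ can be compiled to a d-SDNNF of width $4^{k+1}$, in time linear in the decomposition and singly exponential in $k$. We give a short, self-contained proof, with the same width and a better running time. We reroute the wires of the circuit along the decomposition, after which one counting identity gives both equivalence and determinism. Given a path decomposition, the same argument yields a uOBDD. We also shorten the proofs of their matching lower bounds for monotone formulas of bounded arity and degree: for CNFs against DNNFs and nFBDDs, and for DNFs against d-SDNNFs and uOBDDs.

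## 1 Introduction

Two kinds of restriction make it tractable to count the models of a Boolean circuit. One can bound a *width parameter* of its graph, such as treewidth or pathwidth. One can also constrain its gates, as *knowledge compilation* does with decomposability, structuredness and determinism. Amarilli, Capelli, Monet and Senellart [1] connected the two. Their main theorem [1, Theorem 4.2] converts bounded-treewidth circuits to deterministic structured DNNFs (d-SDNNFs) at singly exponential cost.

Our main contribution (Sections 3 and 4) is a simpler proof of this theorem, in a slightly stronger form.

**Result 1** (Theorems 3.1 and 3.3). *Given a circuit on $n\ge1$ variables and a tree decomposition $T$ of it of width at most $k$, we can compute an equivalent complete d-SDNNF of width at most $4^{k+1}$ and size $O(8^kn)$ in time $O((k+1)^2\,8^k|T|)$. If $T$ is a path decomposition, we can compute an equivalent complete uOBDD of width at most $4^k+1$ in time $O((k+1)^2\,4^k|T|)$.*

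The difficulty is that the inputs of a gate may be scattered over many bags. The proof in [1] guesses gate values and keeps track of the guesses that still await justification. We instead change the circuit so that every wire follows the tree. The gates in a subtree then form a circuit with few entering and leaving wires. Like any circuit, it has exactly one evaluation on each input, and this is all that the compilation needs.

The ingredients have precedents. Berman [2] and McMillan [14] bound the size of OBDDs by the number of wires that cross a cut. Splitting vertices along a tree decomposition appears in Markov and Shi [13] and in the Factor-Tree method of Dudek, Dueñas-Osorio and Vardi [10]. Our counting identity is the contraction rule for tensor networks (see [10]). What we add is to split the gates so that the network remains an acyclic circuit. Every partial contraction is then 0/1-valued, which gives determinism.

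Our second contribution (Sections 5 and 6) is to reprove the lower bounds that accompany the theorem in [1].

**Result 2** (Theorems 5.1 and 6.1). *Let $\varphi$ be a minimized monotone formula of constant arity and degree. If $\varphi$ is a CNF, its DNNFs have size $2^{\Omega(\mathrm{tw}(\varphi))}$ and its nFBDDs have size $2^{\Omega(\mathrm{pw}(\varphi))}$. If $\varphi$ is a DNF, the same bounds hold for its d-SDNNFs and uOBDDs, respectively.*

Here the gain is more modest, since we keep the rectangle method of [1, 5, 15, 16]. We avoid completing or partially evaluating circuits, and we replace an inductive count of models by a sampling argument. The proof of Result 1 does not use these sections.

## 2 Preliminaries

**Circuits.** A *circuit* $C$ is a directed acyclic graph of *gates* and *wires* with a designated output gate. A gate is a variable, a $\neg$-gate with one input, or an $\land$- or $\lor$-gate of any fan-in. An empty $\land$ is 1 and an empty $\lor$ is 0. The size $|C|$ counts gates and wires. We write $\mathrm{Vars}(g)$ for the set of variables with a path to $g$.

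**Treewidth and pathwidth.** A *tree decomposition* of a hypergraph is a rooted tree $T$ with a *bag* $B_t$ of vertices at each node $t$. Each hyperedge must lie in some bag, and the nodes whose bags contain a vertex $g$ must form a nonempty subtree $T(g)$. The *width* is $\max_t|B_t|-1$, and $|T|$ is the number of nodes. The least width is the *treewidth* $\mathrm{tw}$, or the *pathwidth* $\mathrm{pw}$ if $T$ must be a path. For a circuit, we decompose its underlying graph.

**DNNFs.** A *DNNF* is a circuit in which only variables are negated and each $\land$-gate has at most two inputs, with disjoint sets $\mathrm{Vars}$. It is *deterministic* (prefix d-) if no valuation satisfies two inputs of the same $\lor$-gate.

A *v-tree* is a rooted full binary tree whose leaves are the variables. A DNNF is *structured* by it (an *SDNNF*) if, for each $\land$-gate, there is a node such that the inputs of the gate take their variables from below distinct children of that node. An SDNNF is *complete* if its gates are attached to nodes as follows:

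- the output is an $\lor$-gate at the root;
- the inputs of an $\lor$-gate at a leaf $x$ are among $x$, $\neg x$ and the constant 1;
- the inputs of an $\lor$-gate at an internal node $t$ are $\land$-gates at $t$, each having as its two inputs one $\lor$-gate at each child of $t$.

Its *width* is then the largest number of $\lor$-gates at a node.

**Decision diagrams.** An *nFBDD* is a rooted acyclic graph made of $\lor$-nodes, nodes that test a variable and have a 0-edge and a 1-edge, and two sinks labeled 0 and 1. No path may test a variable twice. A valuation is accepted if some path compatible with it leads from the root to the 1-sink. For a constant function, we allow one sink to be unreachable.

An *nOBDD* is an nFBDD whose paths all follow one variable order. It is a *uOBDD* if each valuation has at most one accepting path. It is *complete* if every path from the root to a sink tests all variables, and its *width* is then the largest number of nodes testing the same variable.

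## 3 Upper Bound

We first recall what is known. Bova and Szeider [6] showed that circuits of treewidth $k$ have d-SDNNFs of size linear in $n$ and doubly exponential in $k$. Theorem 4.2 of [1] computes a complete d-SDNNF of width $4^{k+1}$ in time $O(2^{(4+\varepsilon)k}|T|)$ for every $\varepsilon>0$. Its v-tree is *extended*, meaning that leaves may be unlabeled. Equivalence and determinism are proved by separate inductions over traces, and a further compression lemma removes the unlabeled leaves.

Two other routes appear in the literature. The first takes a Tseitin encoding, compiles the resulting CNF, and forgets the auxiliary variables. Razgon and Petke [17] obtain DNNFs in this way, and de Colnet, Szeider and Zhang [9] obtain d-SDNNFs for systems of constraints. The latter argument relies on a compiler for CNFs of bounded incidence treewidth [4], and on a lemma that forgetting these variables preserves determinism.

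The second route is that of Capelli, Choi, Mengel, Muñoz and Van den Broeck [7, Theorem 16], who state a version for tree decision diagrams. It relies on a theory of canonical minimization and on a bound on the number of subfunctions. Its stated running time is $2^{O(k)}n|C|$, which is not linear.

Our proof uses none of these results.

**Treewidth bound.** We show the following.

**Theorem 3.1.** *Given a circuit $C$ on $n\ge1$ variables and a tree decomposition $T$ of $C$ of width at most $k$, we can compute in time $O((k+1)^2\,8^k|T|)$ a complete d-SDNNF equivalent to $C$, of width at most $4^{k+1}$ and size $O(8^kn)$.*

This implies [1, Theorem 4.2], because a v-tree is in particular an extended v-tree. (If $n=0$, evaluate $C$ and put the constant on one unlabeled leaf.)

If no decomposition is given, we can use the algorithm of Bodlaender et al. [3]. For a graph with $N$ vertices and treewidth at most $k$, it finds a decomposition of width at most $5k+4$ in time $2^{O(k)}N$. We thus recover [1, Corollary 4.3].

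**Corollary 3.2.** *A circuit $C$ on $n\ge1$ variables of treewidth at most $k$ can be compiled in time $2^{O(k)}|C|$ to a complete d-SDNNF of width $2^{O(k)}$ and size $2^{O(k)}n$.*

**Pathwidth bound.** For path decompositions, [1, Theorem 4.4] obtains a complete uOBDD of width $4^{k+1}$ in time $O(2^{(2+\varepsilon)k}|P|)$ for every $\varepsilon>0$. This follows from our second theorem.

**Theorem 3.3.** *Given a circuit $C$ on $n\ge1$ variables and a path decomposition $P$ of $C$ of width at most $k$, we can compute in time $O((k+1)^2\,4^k|P|)$ a complete uOBDD equivalent to $C$, of width at most $4^k+1$ and size $O(4^kn)$.*

## 4 Proof of the Upper Bound

We describe the construction in Section 4.1, verify it in Section 4.2, and treat paths in Section 4.3.

### 4.1 Construction

**Prerequisites.** A *layout* of a circuit on a tree places each gate at a node, so that the two ends of each wire are at equal or adjacent nodes. We obtain a layout by letting each gate collect its inputs up the decomposition and then send its value back down.

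**Lemma 4.1.** *Let $T$ be a tree decomposition of $C$ of width at most $k$, and choose a node $t_x\in T(x)$ for each variable $x$. In time $O(|C|+(k+1)|T|)$ we can compute an equivalent circuit $C'$ and a layout of $C'$ on $T$ in which each variable $x$ is at $t_x$, and each edge $st$ carries $|B_s\cap B_t|$ wires in each direction.*

*Proof.* Assign each wire $h\to g$ to a node whose bag contains both ends, for instance the deeper of the roots of $T(h)$ and $T(g)$. For each gate $g$ of $C$ and each $t\in T(g)$, place two new gates at $t$.

- The *collector* $g_t^\uparrow$ is an $\land$-gate if $g$ is one, and an $\lor$-gate otherwise. Its inputs are $g_s^\uparrow$ for each child $s$ of $t$ in $T(g)$, and $h_t^\downarrow$ for each wire $h\to g$ assigned to $t$. If $g$ is a variable and $t=t_g$, the variable itself is also an input.
- The *relay* $g_t^\downarrow$ has one input. If $t$ is the root of $T(g)$, it copies $g_t^\uparrow$, negating it when $g$ is a $\neg$-gate. Otherwise it copies $g_p^\downarrow$, where $p$ is the parent of $t$.

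The output of $C'$ is any relay of the output of $C$. An edge $st$ carries one upward and one downward wire for each $g\in B_s\cap B_t$, and no other wire.

List the variables first. Then go through the gates $g$ of $C$ in topological order, listing the collectors of $g$ bottom-up and then its relays top-down. Every wire goes forward in this list, so $C'$ is acyclic.

The collectors of $g$ form a tree of gates of one type. This tree receives one relay of each input of $g$, or the variable itself if $g$ is a variable. By induction along the list, every relay of $g$ therefore has the value of $g$. ∎

Now fix a valuation $\nu$ of the variables. For a set $U$ of gates of $C'$, let $\partial U$ be the set of wires with exactly one end in $U$. Let $\sigma$ assign a bit to each wire of $\partial U$; bits on other wires are ignored. A *solution* of $(U,\sigma)$ assigns a bit to each gate of $U$ so that:

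- **(a)** each gate of $U$ is evaluated correctly, where variables are read from $\nu$ and wires entering $U$ are read from $\sigma$;
- **(b)** each wire leaving $U$ has in $\sigma$ the value of its source, and the output gate has value 1 if it belongs to $U$.

Let $[U]_\sigma$ be the number of solutions. It depends on $\nu$ only through the variables in $U$. When $U$ is the set of all gates, it equals $C(\nu)$.

**Lemma 4.2.** *We have $[U]_\sigma\in\{0,1\}$. Moreover, if $U$ is the disjoint union of $U_1,\dots,U_m$, then*

$$[U]_\sigma=\sum_\tau\ \prod_{i=1}^m[U_i]_{\sigma\cup\tau},$$

*where $\tau$ ranges over the assignments of bits to the wires between different parts.*

*Proof.* Since $C'$ is acyclic, exactly one assignment satisfies (a). This proves the first claim.

Given a solution of $(U,\sigma)$, let $\tau$ give each wire between parts the value of its source. The restriction of the solution to $U_i$ is then a solution of $(U_i,\sigma\cup\tau)$. Conversely, take any $\tau$ and a solution for each part. By (b), $\tau$ gives each wire the value of its source, so the union of these solutions is a solution of $(U,\sigma)$. The two maps are inverse to each other. ∎

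**The v-tree.** For each variable $x$, attach a new leaf $t_x$ with bag $\{x\}$ below a node of $T(x)$. Replace each node with more than two children by a chain of copies having at most two children each. Apply Lemma 4.1 to this decomposition, which has $O(|T|+n)$ nodes.

If we contract a tree edge and pool the gates at its ends, we still have a layout, and the other edges carry the same wires as before. As long as possible, contract an edge that leads down to an only child or to a leaf without a variable. Throughout, nodes have at most two children and the variables are on distinct leaves. We therefore end with a layout on a v-tree, with at most $k+1$ wires in each direction on each edge.

For a node $t$ of this v-tree, let $L_t$ be the set of gates at $t$, and let $U_t$ be the set of gates at or below $t$. Then $\partial U_t$ consists of the wires on the edge above $t$, and is empty at the root.

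**The circuit $D$.** Create an $\lor$-gate $G_t^\sigma$ for each node $t$ and each $\sigma\in\{0,1\}^{\partial U_t}$.

- Suppose that $t$ is the leaf $x$. Give $G_t^\sigma$ the input $x$ if $[L_t]_\sigma=1$ for $x=1$, and the input $\neg x$ if $[L_t]_\sigma=1$ for $x=0$.
- Suppose that $t$ has children $l$ and $r$. Give $G_t^\sigma$ an input $G_l^{\sigma_l}\land G_r^{\sigma_r}$ for each pair $(\sigma_l,\sigma_r)$ such that $[L_t]_{\sigma\cup\sigma_l\cup\sigma_r}=1$. This condition does not depend on $\nu$, as $L_t$ contains no variable.

The output of $D$ is the unique $\lor$-gate at the root.

### 4.2 Proof of Correctness

**Structure and width.** By construction, $D$ is a complete SDNNF. Its width is at most $4^{k+1}$ because $|\partial U_t|\le2(k+1)$.

**Equivalence and determinism.** We show bottom-up that $G_t^\sigma$ is deterministic and computes $[U_t]_\sigma$. This is immediate at a leaf. At an internal node, Lemma 4.2 applied to $U_t=L_t\cup U_l\cup U_r$ gives

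$$[U_t]_\sigma=\sum_{\sigma_l,\sigma_r}[L_t]_{\sigma\cup\sigma_l\cup\sigma_r}\,[U_l]_{\sigma_l}\,[U_r]_{\sigma_r}.$$

By induction, the right side is the number of true inputs of $G_t^\sigma$. The left side is 0 or 1. So at most one input is true, and the gate computes $[U_t]_\sigma$. At the root, this value is $C(\nu)$.

**Size and running time.** At most $3(k+1)$ wires enter $L_t$. For each assignment to them (and to the variable, at a leaf), one evaluation of $L_t$ finds the only possible values of the leaving wires and checks the condition on the output gate. Thus $O(8^k)$ evaluations of $L_t$ produce all the gates and wires of $D$ at $t$, and there are $O(8^k)$ of these.

Hence $D$ has size $O(8^kn)$ and is built in time $O(8^k|C'|)$. We have $|C|=O((k+1)^2|T|)$ and $n\le(k+1)|T|$, and the contractions take one bottom-up pass. So $C'$ and its layout have size, and take time, $O((k+1)^2|T|)$. This proves Theorem 3.1. ∎

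### 4.3 uOBDDs for Bounded-Pathwidth Circuits

Insert bags into $P$ so that each bag, including the first, introduces at most one new gate. This multiplies $|P|$ by at most $k+1$. Let $t_x$ be the first node whose bag contains $x$, number the variables $x_1,\dots,x_n$ in the order of these nodes, and apply Lemma 4.1.

For $i\ge2$, the edge just before $t_{x_i}$ carries at most $k$ wires in each direction, since $x_i$ is not in the previous bag. Contract all other edges. This divides $C'$ into consecutive parts $L_1,\dots,L_n$, where $x_i$ is the only variable of $L_i$. Let $W_i$ be the set of wires between $L_i$ and $L_{i+1}$, with $W_0=W_n=\emptyset$. With $\sigma_i$ ranging over $\{0,1\}^{W_i}$, Lemma 4.2 gives

$$C(\nu)=\sum_{\sigma_0,\dots,\sigma_n}\ \prod_{i=1}^n[L_i]_{\sigma_{i-1}\cup\sigma_i}.$$

Create a node $(i,\sigma)$ for each $0\le i\le n$ and $\sigma\in\{0,1\}^{W_i}$. The root is $(0,\emptyset)$ and the 1-sink is $(n,\emptyset)$. The node $(i-1,\sigma)$ tests $x_i$. Its $c$-edge leads to a fresh $\lor$-node, whose children are the nodes $(i,\sigma')$ such that $[L_i]_{\sigma\cup\sigma'}=1$ for $x_i=c$.

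If there is no such node, the $\lor$-node instead enters a single shared chain that tests the remaining variables and ends in the 0-sink. Finally, delete the unreachable internal nodes.

The result is a complete nOBDD of width at most $4^k+1$. The sum above counts its accepting paths under $\nu$, so it computes $C$ and is unambiguous. At most $2k$ wires enter $L_i$, so $2\cdot4^k$ evaluations of $L_i$ produce layer $i$. As $|C'|=O((k+1)^2|P|)$, the size and time bounds of Theorem 3.3 follow. ∎

## 5 Lower Bounds for Structured Classes

From now on, $\varphi$ is a monotone CNF or DNF, and $V$ is the set of variables that occur in it. We view $\varphi$ as the hypergraph of its clauses. As in [1], it is nonconstant and *minimized*: no clause contains another. Its *arity* $a$ is the largest size of a clause, and its *degree* $d$ is the largest number of clauses containing one variable. We assume $a\ge2$, since otherwise both widths are 0.

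**Theorem 5.1.** *Let $D$ be an SDNNF or nOBDD computing such a formula $\varphi$. If $\varphi$ is a DNF, assume that $D$ is a d-SDNNF or uOBDD. Let $w$ be one plus the number of gates or nodes of $D$; if $D$ is complete, $w$ may instead be its width. Then*

$$w\ge2^{\mathrm{tw}(\varphi)/(3a^2d^2)}-1\ \text{ for SDNNFs},\qquad w\ge2^{\mathrm{pw}(\varphi)/(2a^2d^2)}-1\ \text{ for nOBDDs}.$$

As $a\ge2$, this implies [1, Theorems 7.2 and 7.1], whose denominators are $3a^3d^2$ and $a^3d^2$.

A set $X\subseteq V$ *splits* a clause that meets both $X$ and $V\setminus X$. The following lemma replaces the two comparisons with splitwidth in [1].

**Lemma 5.2.** *Place the variables on the nodes of a tree of maximum degree at most $\Delta$, so that no clause of size at least 2 lies on a single node. Suppose that, for each edge, the variables on one side split at most $s$ clauses. Then $\mathrm{tw}(\varphi)\le\Delta as$. If the tree is a path, possibly with pendant leaves, then also $\mathrm{pw}(\varphi)\le\Delta as$.*

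*Proof.* Singleton clauses are isolated vertices, and we ignore them. For any other clause $E$, let $S_E$ be the smallest subtree containing its variables. It has at least one edge, and each of its edges splits $E$.

Let $B_t$ be the union of the clauses $E$ with $t\in S_E$. This is a tree decomposition, since the subtrees $S_E$ with $v\in E$ all contain the node of $v$. Every $S_E$ containing $t$ uses an edge at $t$, so $|B_t|\le\Delta as$. For the same reason, the bag of a leaf is contained in that of its neighbor, so pendant leaves can be deleted. ∎

A *trace* of a DNNF is a tree obtained by unfolding it from the output down to literals and constants, keeping all inputs of each $\land$-gate and exactly one input of each $\lor$-gate. A trace *accepts* a valuation that makes all its literals true. A valuation is a model exactly when some trace accepts it, and this trace is unique if the DNNF is deterministic.

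An *$X$-rectangle* is a set of valuations that contains $\nu|_X\cup\nu'|_{V\setminus X}$ whenever it contains $\nu$ and $\nu'$. The next lemma is standard [1, 5, 15].

**Lemma 5.3.** *Let $D$ and $w$ be as in Theorem 5.1. Let $X$ be a proper prefix of the variable order of $D$, or the set of variables below a node $t$ of its v-tree. Then the models of $\varphi$ form a union of at most $w$ $X$-rectangles. These are disjoint if $D$ is deterministic or unambiguous.*

*Proof.* In an nOBDD, group the accepting paths by their first node that tests a variable outside $X$ or is the 1-sink. If $D$ is complete, this node tests the first variable after $X$.

In a complete SDNNF, group the traces by their unique $\lor$-gate at $t$. In a general SDNNF, group them by their topmost gate $g$ with $\emptyset\ne\mathrm{Vars}(g)\subseteq X$. There cannot be two such topmost gates. They would lie under different inputs of an $\land$-gate, which would then be structured at or below $t$ and would be a higher choice. The traces with no such gate have no literal on $X$, and they contribute one more rectangle.

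Within any other group, the chosen node separates the tests or literals on $X$ from the rest. Two members of the group can be spliced at this node, so the group accepts an $X$-rectangle. If accepting paths or traces are unique, these rectangles are disjoint. ∎

*Proof of Theorem 5.1.* Let $X$ be as in Lemma 5.3, and suppose that it splits $s$ clauses. Choose split clauses $E_1,\dots,E_m$ greedily, as follows. After choosing $E_i$, mark one variable of $F\setminus E_i$ for every other clause $F$ of $\varphi$ that meets $E_i$. Then discard $E_i$ and all clauses containing a marked variable. A round discards at most $1+a(d-1)d\le ad^2$ clauses, so $m\ge s/(ad^2)$.

The $E_i$ are pairwise disjoint, since every clause meeting $E_i$ is discarded. Their union contains no other clause $F$. Indeed, if $E_i$ is the first one to meet $F$, then the variable marked for $F$ in round $i$ lies in no $E_j$. So, for $I,J\subseteq\{1,\dots,m\}$, the set

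$$Z_{I,J}=\bigcup_{i\in I}(E_i\cap X)\ \cup\ \bigcup_{j\in J}(E_j\setminus X)$$

contains a clause exactly when $I\cap J\ne\emptyset$. We now use the two classical bounds for set disjointness.

- For a CNF, set $Z_{I,J}$ to 0 and all other variables to 1. This gives a model exactly when $I\cap J=\emptyset$. If the models for $(I,\bar I)$ and $(J,\bar J)$ share a rectangle, then $I\cap\bar J=J\cap\bar I=\emptyset$, so $I=J$. Hence $w\ge2^m$.
- For a DNF, set $Z_{I,J}$ to 1 and all other variables to 0. The matrix of values of $\varphi$, indexed by $(I,J)$, is the all-ones matrix minus the $m$-th Kronecker power of the invertible matrix $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$. Its real rank is thus at least $2^m-1$. The disjoint rectangles write it as a sum of at most $w$ matrices of rank at most 1. Hence $w\ge2^m-1$.

In both cases, $s\le ad^2\log_2(w+1)$. We conclude by Lemma 5.2, applied to the v-tree with $\Delta=3$ or to the variable order with $\Delta=2$. ∎

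## 6 Lower Bounds for Unstructured Classes

For CNFs, structuredness is not needed.

**Theorem 6.1.** *Let $\varphi$ be a minimized monotone CNF of arity $a\ge2$ and degree $d$. If $\varphi$ has a DNNF with $N$ gates, then $\mathrm{tw}(\varphi)\le9a^8d^6\ln N$. If it has an nFBDD with $N$ nodes, then $\mathrm{pw}(\varphi)\le9a^8d^6\ln(5N)$.*

This gives [1, Result 5]. The dependence on $a$ and $d$ is polynomial, whereas the proof in [1] loses a factor $2^{a^2d}$.

As in [1, 16], we show that a rectangle splitting many clauses is small. We measure its size with a distribution on models chosen for the purpose. Such distributions have been used for monotone 2-CNFs, for instance by Lachish and Razgon [11]. Ours uses random activation in the style of Luby [12].

Call two clauses *close* if some clause meets both. Each clause is close to at most $q=(ad)^2$ clauses, itself included. Independently, let each clause become *active* with probability $1/q$ and choose one of its variables uniformly as its *spare*. A clause *fires* if it is active and no other clause close to it is active. Let $\nu$ set the non-spare variables of the firing clauses to 0, and all other variables to 1.

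The valuation $\nu$ is always a model. Indeed, a clause meets at most one firing clause, and it cannot be a proper subset of that clause.

**Lemma 6.2.** *If $R$ is an $X$-rectangle of models of $\varphi$ and $X$ splits $s$ clauses, then $\Pr[\nu\in R]\le\exp(-s/(3aq^3))$.*

*Proof.* Let $E$ be a split clause. One of $E\cap X$ and $E\setminus X$, call it $H_E$, contains a true variable under every valuation of $R$. Otherwise we could splice two valuations of $R$ to falsify $E$.

Let $A_E$ be the event that $E$ fires and its spare is outside $H_E$. This event implies $\nu\notin R$, and

$$\Pr[A_E]\ge\frac1{aq}\Bigl(1-\frac1q\Bigr)^{q-1}\ge\frac1{3aq}.$$

The event $A_E$ depends only on the choices of the clauses close to $E$. This set of clauses intersects the corresponding set for at most $q^2$ clauses, counting $E$ itself. We can thus greedily select at least $s/q^2$ split clauses for which these sets are pairwise disjoint. Their events are independent, so $\Pr[\nu\in R]\le(1-1/(3aq))^{s/q^2}$. ∎

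*Proof of Theorem 6.1.* For a gate $g$ of the DNNF, let $R_g$ be the set of valuations accepted by a trace through $g$. By decomposability, all literals of such a trace on $\mathrm{Vars}(g)$ lie at or below $g$. Splicing at $g$ thus shows that $R_g$ is a $\mathrm{Vars}(g)$-rectangle, as in [5].

Let $s=3aq^3\ln N$. If $\mathrm{Vars}(g)$ splits more than $s$ clauses, then $\Pr[\nu\in R_g]<1/N$ by Lemma 6.2. By the union bound, some model lies in none of these sets. Fix a trace that accepts it. For every gate $g$ of this trace, $\mathrm{Vars}(g)$ splits at most $s$ clauses.

For a variable $v$, consider the nodes $g$ of the trace with $v\in\mathrm{Vars}(g)$. They include the root, since $\varphi$ depends on $v$, and by decomposability they form a downward path. Place $v$ at the lowest of them. The variables placed at or below any node $g$ are then exactly $\mathrm{Vars}(g)$.

Every clause has a variable that occurs as a positive literal of the trace, since otherwise the trace would accept a valuation falsifying the clause. This variable is alone on its leaf. So Lemma 5.2 applies with $\Delta=3$, and it gives $\mathrm{tw}(\varphi)\le3as=9a^8d^6\ln N$.

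Given an nFBDD, replace its sinks by constants, and replace each test of $x$ with successors $D_0,D_1$ by $(\neg x\land D_0)\lor(x\land D_1)$, as in [8]. This gives a DNNF with at most $5N$ gates whose traces are paths with pendant leaves. The same argument now bounds the pathwidth. ∎

## 7 Conclusion

The compilation theorem of [1] follows from two facts: a circuit can be rerouted along its tree decomposition with two wires per shared gate, and any set of gates of a circuit has a unique evaluation once its inputs are fixed. Gate types matter only in Lemma 4.1, through associativity and commutativity. The same proof therefore handles parity gates of arbitrary fan-in, by using parity gates as their collectors. We have not tried to find the best base of the exponential in the upper bounds, or the best dependence on arity and degree in the lower bounds.
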